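# Polarisation versus Profit in Betting Markets with Many Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a binary market with Kelly bettors, a mean-preserving spread of beliefs raises the bookmaker's optimal profit (Zhu, Soen, Cheung and Xie, 2024). We study how far this principle extends to $n$ outcomes, when the bookmaker may re-optimise after the spread. The answer depends on which bets may be offered. With one price per outcome, a spread can lower the profit, but never by more than half, and not at all if the mean belief equals the bookmaker's. With bets on arbitrary events and a uniform bookmaker belief, the worst-case loss factor is $2^n$ up to polynomial factors. With arbitrary payoffs, the factor is finite but larger than one for three outcomes, and **infinite for four or more**. We find the exact rate: for a fixed bookmaker belief and $n\ge3$, the largest profit that a spread can reduce to $\varepsilon$ is $\Theta\big(\varepsilon\log^{(n-3)/(n-1)}(1/\varepsilon)\big)$ as $\varepsilon\to0$. The lower bound holds even if each belief moves by an arbitrarily small fixed fraction of its distance from the bookmaker's.

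## 1 Introduction

A bookmaker earns money from disagreement, so one expects more disagreement to bring more money. Zhu et al. (2024, Proposition 3.6) prove this for Kelly bettors on a binary event whose beliefs have full-support densities. It is one of their main messages, and they list non-binary markets as future work. We ask three questions. Does the principle survive with more outcomes? If it fails, how much profit can polarisation destroy? Does the answer depend on the bets on offer?

**Related work.** Kelly (1956) solved the bettor's problem with one price per outcome. Lorig et al. (2021) and Tal and Sabag (2025) study multi-outcome bookmaking with prescribed betting rates and adversarial bets, respectively. Dmochowski (2026) relates profit to the public's bias in two-outcome markets. We know of no extension of the polarisation principle for Kelly bettors beyond two outcomes, and no counterexample.

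The closest results concern selling several goods. Optimal revenue can fall when valuations rise (Hart and Reny, 2015; see also Ben Moshe et al., 2022). Simple mechanisms can lose an unbounded factor (Briest et al., 2015; Hart and Nisan, 2019). Small upward perturbations can make an infinite revenue finite (Psomas et al., 2019). Those results concern a risk-neutral buyer who picks one menu entry, and the monotonicity at issue is first-order. Here the mean belief is fixed, bettors are risk-averse and can scale and combine bets, and the bookmaker can lose money.

We borrow several ideas from this literature. Geometric scales and nested spherical shells come from Briest et al. and Hart and Nisan. The latter also prove an exponential gap for deterministic mechanisms, which is analogous to our result on event bets. Bounding revenue ray by ray comes from Psomas et al. One of our upper bounds uses a classical cap-volume argument in the style of Dudley (1974); see also Liu et al. (2021).

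**Our contributions.** The *loss factor* is the largest ratio of optimal profit before a spread to optimal profit after it. Table 1 summarises our bounds, with $g$ denoting the bookmaker's belief.

| Bets allowed | Setting | Loss factor | Result |
|---|---|---|---|
| Either outcome | $n=2$, full-support densities | no loss | Zhu et al. |
| Single outcomes | all $n$, $g$; mean belief $g$ | no loss | Theorem 3.1 |
| Single outcomes | all $n$, $g$ | at most $2$; can exceed $1$ | Theorem 3.1, Example |
| Events | $n\ge3$, uniform $g$ | $\Omega(2^n/n^3)$ and $O(2^nn^4\log n)$ | Theorem 5.1 |
| Arbitrary | $n=3$, each $g$ | finite and larger than $1$ | Theorem 4.2, Proposition 4.3 |
| Arbitrary | $n\ge4$, each $g$ | infinite, with exact rate | Theorems 4.1, 4.2 |

*Table 1: The cost of polarisation.*

Four outcomes arise as soon as two binary events are offered jointly. Thus the unbounded failure occurs in the smallest combination of binary markets. All proofs are in the appendix.

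## 2 Betting Markets with $n$ Outcomes

All beliefs are strictly positive probability vectors on $\{1,\dots,n\}$. The bookmaker's belief is $g$, and $\gamma=\min_i g_i$. Products, quotients, roots and inequalities of vectors are coordinatewise. We write $p\cdot x$ for the dot product, and set
$$\langle x,y\rangle=\sum_i g_ix_iy_i,\qquad \|x\|^2=\langle x,x\rangle,\qquad H=\{x:\langle \mathbf 1,x\rangle=0\}.$$
Note that $\|x\|\le\|x\|_\infty\le\|x\|/\sqrt\gamma$. The *tilt* of a belief $p$ is $\theta=p/g-\mathbf 1\in H$, and $\|\theta\|$ measures its distance from $g$.

### 2.1 Kelly bettors and their shadow prices

A *bet* is a vector $z\in\mathbb R^n$ of net payoffs to the bettor. A *book* $B$ is a finite set of bets without arbitrage: the cone it generates contains no nonzero nonnegative vector.

A Kelly bettor with unit wealth and belief $p$ chooses the position $x>-\mathbf 1$ in this cone that maximises $\sum_i p_i\log(1+x_i)$. The maximiser exists because the cone meets $\{x\ge-\mathbf 1\}$ in a compact set. It is unique by strict concavity. Random wealth that is independent of beliefs would only multiply all profits by its mean.

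**Lemma 2.1.** *A position $x>-\mathbf 1$ in the cone is optimal if and only if $q=p/(\mathbf 1+x)$ satisfies $q\cdot x=0$ and $q\cdot z\le0$ for all $z\in B$. In that case $q$ is a probability vector.*

We call $q$ the bettor's *shadow price* and write $y$ for its tilt.

### 2.2 The bookmaker: profit and polarisation

The expected profit from a bettor is $\pi_B(p)=-g\cdot x<1$. We also write it as $\pi(\theta)$ or $\pi$. Lemma 2.1 gives
$$\theta=x+y+xy,\qquad \pi=\langle y,x\rangle,\qquad \langle y',x\rangle\le\pi, \tag{1}$$
where $y'$ is the shadow tilt of any other bettor facing the same book.

**Lemma 2.2.** *For every book and belief, the following hold.*

*(a) With $r=\sqrt{gp}$ and $R=\sum_i r_i$, we have $\pi=1-R^2-\sum_i(r_i-Rq_i)^2/q_i$.*

*(b) We have $\pi\le\|\theta\|^2$. If $\pi\ge0$ and $\|\theta\|\le\gamma/4$, then $\|y\|_\infty\le2\|\theta\|/\gamma$ and $\|x\|\le2\|\theta\|$.*

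An *event bet* is $\mathbf 1_A-a\mathbf 1$, where $A$ is a nonempty proper set of outcomes and $a\in(0,1]$ is its price. An *event book* consists of event bets, at most one per event. A *win book* offers exactly the single outcomes, at prices $a_i$ with $\sum_i a_i\ge1$. It is *fair* if this sum is $1$. Win books with $n=2$ are the model of Zhu et al.

For a belief distribution $F$, let $u_B(F)=\mathbb E_F[\pi_B(p)]$. Its suprema over win books, event books and all books are
$$u^{\rm win}(F)\le u^{\rm ev}(F)\le u^\star(F).$$

**Definition 2.3.** $F'$ is a *spread* of $F$, written $F\preceq F'$, if there are $p\sim F$ and $p'\sim F'$ with $\mathbb E[p'\mid p]=p$.

For $n=2$, this is the weak form of the second-order dominance used by Zhu et al. A spread cannot lower the expectation of a convex function.

## 3 Polarisation under Win Bets

Let $D(\mu)=1-(\sum_i\sqrt{g_i\mu_i})^2$. This is the best fair-odds profit from a crowd with mean belief $\mu$.

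**Theorem 3.1.** *For every $n$ and $g$, and all $F\preceq F'$ with mean belief $\mu$,*
$$u^{\rm win}(F)\le u^{\rm win}(F')+D(\mu)\le2\,u^{\rm win}(F').$$
*In particular, no spread lowers $u^{\rm win}$ when $\mu=g$.*

The difficulty is that an optimal book may sell some outcomes below their value $g_i$, and its profit need not be convex in $p$. We dominate such a book by two books with convex profit.

**Lemma 3.2.** *For every win book $a$, there are a fair win book $f$ and a win book $b\ge g$ such that $\pi_a(p)\le\pi_f(p)+\pi_b(p)$ for all $p$. Moreover, $\pi_f$ is affine and $\pi_b$ is convex.*

**Example: Polarisation hurts in a three-horse race.** Let $g$ be uniform on three outcomes. Let $F_\varepsilon$ put mass $(1-\varepsilon)/2$ on each of $(4,9,25)/38$ and $(9,4,25)/38$, and mass $\varepsilon$ on $p^0=(18,3,4)/25$. Obtain $F'_\varepsilon$ by splitting $p^0$ equally into $p^+=(18,4,3)/25$ and $p^-=(18,2,5)/25$. Then $u^{\rm win}(F'_\varepsilon)<u^{\rm win}(F_\varepsilon)$ for all small $\varepsilon>0$ (Appendix B.III).

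## 4 Polarisation under Arbitrary Bets

Throughout this section, $n\ge3$ and
$$\alpha=\frac{n-3}{n-1}.$$

**Theorem 4.1 (lower bound on the loss).** *Fix $n\ge3$, $g$ and $\rho\in(0,1]$. There is $c=c(g,\rho)>0$ such that, for all small $\varepsilon>0$, some finitely supported $F\preceq F'$ with mean belief $g$ satisfy*
$$u^\star(F')\le\varepsilon\qquad\text{and}\qquad u^\star(F)\ge c\,\varepsilon\log^{\alpha}(1/\varepsilon).$$
*The spread moves each tilt $\theta$ by at most $\rho\|\theta\|$.*

**Theorem 4.2 (matching upper bound).** *Fix $n\ge3$ and $g$. There is $C=C(g)$ such that, if $F\preceq F'$ and $u^\star(F')\le\varepsilon$ with $0<\varepsilon\le1/2$, then*
$$u^\star(F)\le C\,\varepsilon\log^\alpha(1/\varepsilon).$$

For $n\ge4$, a spread of arbitrarily small relative size can therefore destroy all but an arbitrarily small fraction of the profit. The profits in these examples are small in absolute terms. Theorem 4.2 shows that this is unavoidable for fixed $g$.

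The examples contain many groups of bettors. Each group is about twice as far from $g$ as the previous one, and a quarter as numerous. A tailored book profits from every group separately, because no group wants the cheaper bets meant for earlier groups. The spread moves all groups onto a fixed finite set of rays from $g$. Along one ray, the profits from different scales telescope under every book (Lemma C.1).

For $n=3$ we have $\alpha=0$, and since $u^\star\le1$, the loss factor is finite. It still exceeds one.

**Proposition 4.3.** *For $n=3$ and every $g$, there are $F\preceq F'$, with three and four atoms respectively, such that $u^\star(F')<u^\star(F)$.*

## 5 Polarisation under Event Bets

Large losses also occur with ordinary bets on events.

**Theorem 5.1.** *Let $n\ge3$ and let $g$ be uniform.*

*(a) There are finitely supported $F\preceq F'$ with mean belief $g$ and $u^{\rm ev}(F)>0$ such that*
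$$u^{\rm ev}(F')\le u^\star(F')\le1224\,n^3\,2^{-n}\,u^{\rm ev}(F).$$

*(b) For an absolute constant $C$ and all $F\preceq F'$, we have $u^{\rm ev}(F)\le C\,2^nn^4\log n\cdot u^{\rm ev}(F')$.*

In (a), each bettor who moves becomes a partisan of a single outcome $i$, with a belief of the form $(1-t)g+te_i$.

## 6 Conclusion

Polarisation always helps a binary bookmaker, and it does limited harm to one who prices only single outcomes. With richer books, it can remove almost all of the profit. We leave three questions open: (i) the best constant in Theorem 3.1, which we do not claim is $2$; (ii) whether the constant in Theorem 4.2 can be made independent of $g$; and (iii) the exact polynomial factor in Theorem 5.1.

## Impact Statement

These results are worst-case statements about a mathematical model. They caution against carrying conclusions about bookmakers' incentives from binary markets to combinatorial ones. They do not show that real crowds resemble our examples.

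## References

- Ben Moshe, R., Hart, S. and Nisan, N. Monotonic mechanisms for selling multiple goods. arXiv:2210.17150, 2022.
- Briest, P., Chawla, S., Kleinberg, R. and Weinberg, S. M. Pricing lotteries. *Journal of Economic Theory*, 2015.
- Dmochowski, J. P. The profit-bias identity in sports betting: bookmaker profit as the public's prediction error. arXiv:2609.06739, 2026.
- Dudley, R. M. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.
- Hart, S. and Nisan, N. Selling multiple correlated goods: revenue maximization and menu-size complexity. *Journal of Economic Theory*, 2019. arXiv:1304.6116.
- Hart, S. and Reny, P. J. Maximal revenue with multiple goods: nonmonotonicity and other observations. *Theoretical Economics*, 2015.
- Kelly, J. L. A new interpretation of information rate. *Bell System Technical Journal*, 1956.
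- Liu, A., Paes Leme, R. and Schneider, J. Optimal contextual pricing and extensions. *SODA*, 2021. arXiv:2003.01703.
- Lorig, M., Zhou, Z. and Zou, B. Optimal bookmaking. *European Journal of Operational Research*, 2021. arXiv:1907.01056.
- Psomas, C.-A., Schvartzman, A. and Weinberg, S. M. Smoothed analysis of multi-item auctions with correlated values. *EC*, 2019. arXiv:1811.12459.
- Tal, H. and Sabag, O. Optimal online bookmaking for any number of outcomes. arXiv:2506.16253, 2025.
- Zhu, H., Soen, A., Cheung, Y. K. and Xie, L. Online learning in betting markets: profit versus prediction. *ICML*, 2024. arXiv:2406.04062.

---

# Supplementary Material

## A Proofs for Section 2

**Proof of Lemma 2.1.** The vector $q$ is the gradient of the concave objective at $x$. The perturbations $x+tz$ and $(1\pm t)x$, for small $t>0$, show that the conditions are necessary. Concavity shows that they are sufficient. Finally, $\sum_iq_i=\sum_iq_i(1+x_i)=1$. ∎

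**Proof of Lemma 2.2.** We have $1-\pi=\sum_i g_ip_i/q_i=\sum_i r_i^2/q_i$. Expanding the square gives (a). In the same way,
$$\pi+\sum_i\frac{(r_i-q_i)^2}{q_i}=2-2R=\sum_i(\sqrt{p_i}-\sqrt{g_i})^2\le\|\theta\|^2 .$$
Hence $\pi\le\|\theta\|^2$.

Now let $\pi\ge0$ and $\|\theta\|\le\gamma/4$. The display gives $|r_i-q_i|\le\|\theta\|$. Also $|r_i-g_i|\le|p_i-g_i|\le\|\theta\|$. So $\|y\|_\infty\le2\|\theta\|/\gamma\le1/2$. By (1),
$$\langle\theta,x\rangle=\pi+\langle\mathbf 1+y,x^2\rangle\ge\|x\|^2/2,$$
and Cauchy–Schwarz gives $\|x\|\le2\|\theta\|$. ∎

## B Proofs for Section 3

### B.I Proof of Lemma 3.2

**Step 1: Kelly's solution.** Let $\lambda=\lambda_a(p)$ be the largest $\lambda>0$ with $\sum_i\min(a_i,p_i/\lambda)\ge1$. By continuity, equality holds there, and $\lambda\le1$. Put
$$q=\min(a,p/\lambda),\qquad X=p/q=\max(p/a,\lambda\mathbf 1).$$
Note that $X_i>\lambda$ implies $q_i=a_i$. Therefore $\sum_i(X_i-\lambda)a_i=1-\lambda$, and
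$$X-\mathbf 1=\sum_i(X_i-\lambda)(e_i-a_i\mathbf 1).$$
By Lemma 2.1, this is the optimal position. Thus
$$\pi_a(p)=1-\sum_i\frac{g_ip_i}{q_i}=\sum_i\Big(1-\frac{g_i}{a_i}\Big)\big(p_i-\lambda_a(p)\,a_i\big)_+ . \tag{2}$$

If $a$ is fair, then $q=a$ and $\pi_a$ is affine. In general, the set of pairs $(p,\lambda)$ with $\lambda>0$ and $\sum_i\min(\lambda a_i,p_i)\ge\lambda$ is convex, so $\lambda_a$ is concave. Hence, when $a\ge g$, (2) shows that $\pi_a$ is convex and nonnegative.

**Step 2: The two books.** Consider a bettor whose belief is $g$, and define
$$\lambda_0=\lambda_a(g),\qquad f=\min(a,g/\lambda_0),\qquad Y=g/f,\qquad b=\max(g,\lambda_0a).$$
Then $f$ is a fair win book, $b\ge g$ is a win book, and $Y\ge\lambda_0\mathbf 1$. Also $Y_i>\lambda_0$ implies $f_i=a_i$. By (2),
$$\pi_a(p)-\pi_f(p)=\sum_iX_iY_i(q_i-f_i).$$
Substitute
$$X_iY_i=(X_i-\lambda)(Y_i-\lambda_0)+\lambda(Y_i-\lambda_0)+\lambda\lambda_0+\lambda_0(X_i-\lambda).$$

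- The first term contributes zero, since it is nonzero only if $q_i=a_i=f_i$.
- The second contributes at most zero, since it is nonzero only if $f_i=a_i\ge q_i$.
- The third contributes zero, since $q$ and $f$ both sum to one.

As $1-f_i/a_i=1-g_i/b_i$, we obtain
$$\pi_a(p)-\pi_f(p)\le\lambda_0\sum_i(X_i-\lambda)(a_i-f_i)=\lambda_0\sum_i\Big(1-\frac{g_i}{b_i}\Big)(p_i-\lambda a_i)_+. \tag{3}$$

**Step 3: Comparing the stakes.** Let $\lambda'=\lambda_b(p)$ and $q'=\min(b,p/\lambda')$. Since $q'/\lambda_0\le\max(g/\lambda_0,a)$,
$$\begin{aligned}\sum_i\min\Big(a_i,\frac{p_i}{\lambda'\lambda_0}\Big)&\ge\sum_i\min\Big(a_i,\frac{q'_i}{\lambda_0}\Big)=\frac1{\lambda_0}-\sum_i\Big(\frac{q_i'}{\lambda_0}-a_i\Big)_+\\&\ge\frac1{\lambda_0}-\sum_i\Big(\frac{g_i}{\lambda_0}-a_i\Big)_+=\sum_if_i=1.\end{aligned}$$
So $\lambda\ge\lambda'\lambda_0$. Every nonzero term of (3) has $b_i=\lambda_0a_i$, and therefore $\lambda a_i\ge\lambda'b_i$. By (2), the right side of (3) is at most $\lambda_0\pi_b(p)\le\pi_b(p)$. ∎

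### B.II Proof of Theorem 3.1

A fair book $f$ earns $\pi_f(\mu)$ from both $F$ and $F'$. By Lemma 2.2(a), this is at most $D(\mu)$, with equality for $f\propto\sqrt{g\mu}$. Hence $D(\mu)\le u^{\rm win}(F')$. For any win book $a$, Lemma 3.2 and Jensen's inequality give
$$u_a(F)\le D(\mu)+u_b(F)\le D(\mu)+u_b(F')\le D(\mu)+u^{\rm win}(F').\qquad∎$$

### B.III The three-horse example

Let $F_0$ be uniform on the two heavy beliefs, and let $a^\star=(0.3,0.3,0.5)$. Under $a^\star$, their shadow prices are $(0.2,0.3,0.5)$ and $(0.3,0.2,0.5)$. Each is proportional to the corresponding $\sqrt{gp}$, so $a^\star$ maximises $u_a(F_0)$ by Lemma 2.2(a).

The same identity shows that, if $u_a(F_0)$ tends to its maximum, the shadow prices tend to these values. The first belief then eventually has $X_2,X_3>X_1\ge\lambda$, so $a_2=q_2\to0.3$ and $a_3=q_3\to0.5$. The second belief likewise gives $a_1\to0.3$. Thus $a\to a^\star$.

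Under $a^\star$, both $p^0$ and $p^-$ have $X=(\frac{12}5,\frac25,\frac25)$, while $p^+$ has $X=(\frac{12}5,\frac8{15},\frac3{10})$. So the function
$$G(a)=\tfrac12\big(\pi_a(p^+)+\pi_a(p^-)\big)-\pi_{a^\star}(p^0)$$
satisfies $G(a^\star)=-1/180$. It is bounded above. It is continuous at $a^\star$, because for $\sum_i a_i>1$ the sum defining $\lambda_a$ is strictly decreasing near its unique root.

Suppose that $u^{\rm win}(F'_\varepsilon)\ge u^{\rm win}(F_\varepsilon)$ along a sequence $\varepsilon\to0$. Choose $a$ with $u_a(F'_\varepsilon)\ge u_{a^\star}(F_\varepsilon)-\varepsilon^2$. Then
$$0\le(1-\varepsilon)\big(u_{a^\star}(F_0)-u_a(F_0)\big)\le\varepsilon\,(G(a)+\varepsilon).$$
This forces $a\to a^\star$. The right side is then eventually negative, a contradiction. ∎

## C Proof of Theorem 4.1

### C.I Step 1: Profit along a ray

**Lemma C.1.** *Let $\xi\in H$, and let $s_1,\dots,s_N>0$ satisfy $s_{j+1}\ge2s_j$ and $s_N\|\xi\|\le\gamma/4$. For every book,*
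$$\sum_j\pi(s_j\xi)_+/s_j^2\le17\|\xi\|^2.$$

*Proof.* The case $\xi=0$ follows from Lemma 2.2(b). Otherwise, rescale so that $\|\xi\|=1$. Discard the indices with nonpositive profit and renumber.

For the bettor with tilt $s_j\xi$, write $\hat x_j=x_j/s_j$, $\hat y_j=y_j/s_j$ and $\hat\pi_j=\pi_j/s_j^2$. Lemma 2.2(b) gives $\hat\pi_j\le1$, $\|\hat x_j\|\le2$ and $\|y_j\hat x_j\|\le4s_j/\gamma$. By (1),
$$\xi=\hat x_j+\hat y_j+y_j\hat x_j,\qquad\langle\hat y_j,\hat x_j\rangle=\hat\pi_j,\qquad\langle\hat y_{j+1},\hat x_j\rangle\le\hat\pi_j/2.$$
Therefore
$$\begin{aligned}\frac{\hat\pi_j}2\le\langle\hat y_j-\hat y_{j+1},\hat x_j\rangle&\le\langle\hat x_{j+1}-\hat x_j,\hat x_j\rangle+\frac{8(s_j+s_{j+1})}\gamma\\&\le\frac{\|\hat x_{j+1}\|^2-\|\hat x_j\|^2}2+\frac{12s_{j+1}}\gamma .\end{aligned}$$
Summing, all terms $\hat\pi_j$ but the last total at most $4+48s_N/\gamma\le16$. The last is at most $1$. ∎

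### C.II Step 2: Crowds that can be separated

**Lemma C.2.** *Let $v_j,w_j\in H$ and $s_j>0$ satisfy $\eta_j:=\langle w_j,v_j\rangle>0$ and $s_l\langle w_l,v_j\rangle\le s_j\eta_j$ for all $j,l$. Put*
$$z_j=v_j-s_j\eta_j\mathbf 1,\qquad x_j=s_jz_j,\qquad y_j=s_jw_j,\qquad\theta_j=x_j+y_j+x_jy_j,$$
*and assume $x_j,y_j>-\mathbf 1$. Then $\{z_j\}$ is a book with nonnegative profit from every belief. Each $\theta_j$ is the tilt of a belief whose optimal position is $x_j$, and $\pi(\theta_j)=\eta_js_j^2$.*

*Proof.* We have $g\cdot z_j=-s_j\eta_j<0$, which rules out both arbitrage and negative profit. The probability vector $q_l=g(\mathbf 1+y_l)$ satisfies
$$q_l\cdot z_j=s_l\langle w_l,v_j\rangle-s_j\eta_j\le0,$$
with equality for $j=l$. So $q_l(\mathbf 1+x_l)$ is a belief with tilt $\theta_l$, and Lemma 2.1 applies. ∎

An *$(N,\eta)$-ladder* is a sequence of $N$ pairs $v_j,w_j\in H$, with sup norms at most $1$, such that
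$$\langle w_j,v_j\rangle=\eta>0,\qquad\langle w_l,v_j\rangle\le0\ \ (j<l),\qquad\langle w_l,v_j\rangle\le2^{j-l}\eta\ \ (j>l).$$

Given a ladder, take $s_j=2^j\sigma$, where $\sigma>0$ satisfies $s_N\le\gamma/16$. Lemma C.2 applies, and $\|\theta_j\|_\infty\le3s_j$. Let $F$ put mass $4^{-j}$ on $\theta_j$ for $1\le j\le N$. Put the remaining mass $m_0\ge2/3$ on
$$\theta_0=-m_0^{-1}\sum_{j\ge1}4^{-j}\theta_j.$$
Then $\|\theta_0\|_\infty\le5\sigma$, the mean belief is $g$, and the book of Lemma C.2 earns
$$u_B(F)\ge N\eta\sigma^2. \tag{4}$$

Now let $\Xi\subset H$ be finite, with $s_N\|\xi\|\le\gamma/4$ for all $\xi\in\Xi$. Suppose that each $\theta_j/s_j$, $j\ge1$, is a convex combination of points of $\Xi$ with weights at most $\omega$. Split $\theta_j$ into the points $s_j\xi$ with these weights, and leave $\theta_0$ fixed. This defines $F'\succeq F$. Since $4^{-j}=\sigma^2/s_j^2$, Lemmas 2.2(b) and C.1 give
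$$u^\star(F')\le\sigma^2\Big(25+17\,\omega\sum_{\xi\in\Xi}\|\xi\|^2\Big). \tag{5}$$

### C.III Step 3: A long ladder

Identify $H$ isometrically with $\mathbb R\times\mathbb R^{n-2}$. For an integer $k\ge1$, let $h=1/(2k)$. Let $U$ be a maximal $2\sqrt h$-separated set of unit vectors in $\mathbb R^{n-2}$. The usual packing estimate gives $|U|=\Theta(k^{(n-3)/2})$. Distinct members of $U$ have dot product at most $1-2h$.

List all pairs $(r_j,\nu_j)\in\{\frac12+h,\frac12+2h,\dots,1\}\times U$ in order of nondecreasing radius $r_j$. Put
$$v_j=\tfrac{\sqrt\gamma}2\,(1,\ r_j\nu_j),\qquad w_j=\tfrac{\sqrt\gamma}2\,(h-r_j,\ \nu_j).$$
These have norm at most $\sqrt\gamma$, and hence sup norm at most $1$. Moreover,
$$\tfrac4\gamma\langle w_l,v_j\rangle=h-r_l+r_j\,\nu_j\cdot\nu_l.$$
We check the right side in each case.

- For $j=l$, it equals $h$.
- For $j<l$ and $r_j<r_l$, it is at most $0$, since $r_j\le r_l-h$.
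- For $j<l$ and $r_j=r_l$, it is at most $h-2hr_l\le0$.
- For $j>l$, it is at most $(1+j-l)h\le2^{j-l}h$.

So we have a ladder with $N=\Theta(k^{(n-1)/2})$ and $\eta=\gamma/(8k)$.

### C.IV Step 4: The spread

Tile $H$ by cubes of diameter $\rho\sqrt\gamma/4$. Let $\Xi$ consist of the vertices of the cubes that meet the ball of radius $3$ about the origin. This set depends only on $g$ and $\rho$, and its points have norm at most $4$. Write each $\theta_j/s_j$ as a convex combination of the vertices of its cube.

By (5), $u^\star(F')\le C_1\sigma^2$ with $C_1=25+272|\Xi|$. By Lemma 2.2(b),
$$\|\theta_j\|\ge\|x_j\|/2\ge s_j\|v_j\|/2\ge s_j\sqrt\gamma/4.$$
Thus $\theta_j$ moves by at most $\rho\|\theta_j\|$.

Finally, take $\sigma^2=\varepsilon/C_1$ and $k=\lfloor c_1\log^{2/(n-1)}(1/\varepsilon)\rfloor$. Choose $c_1$ small enough that $2^N\le\varepsilon^{-1/4}$. Then $s_N\le\varepsilon^{1/4}\le\gamma/16$ for small $\varepsilon$. By (4),
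$$u^\star(F)=\Omega\big(\varepsilon k^{(n-3)/2}\big)=\Omega\big(\varepsilon\log^\alpha(1/\varepsilon)\big).\qquad∎$$

## D Proof of Theorem 4.2

### D.I Step 1: Profit that no spread can remove

Let $W(F)=\sup_{s>0}s^2\,\mathbb P_F(\|\theta\|\ge s)$.

**Lemma D.1.** *If $F\preceq F'$, then $W(F)\le2n\gamma^{-2}u^{\rm ev}(F')$.*

*Proof.* Fix $s$ with $P:=\mathbb P_F(\|\theta\|\ge s)>0$. Since $n\le1/\gamma$, the inequality $\|\theta\|\ge s$ implies $\max_i|p_i-g_i|\ge\gamma s$. So some event $A$, either a singleton or its complement, satisfies $p(A)\ge g(A)+\gamma s$ with probability at least $P/(2n)$.

Offer only $A$, at price $a=g(A)+\gamma s/2<1$. By the binary Kelly rule, the profit is
$$\frac{a-g(A)}{a(1-a)}\,\big(p(A)-a\big)_+ .$$
This is convex in $p$, and its mean under $F$ is at least $\gamma^2s^2P/(2n)$. Its mean under $F'$ is no smaller. ∎

Fix a book $B$. For integers $j\le0$, let $s_j=4^{j-1}\gamma$ and
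$$\beta_j=\sup\{\pi(\theta)_+/s_j^2:\|\theta\|\le s_j\}\le1.$$
Fix $J\ge1$. Divide the bettors into those with $\|\theta\|\le s_{-J}$, those with $\|\theta\|>s_0$, and the shells $s_{j-1}<\|\theta\|\le s_j$ in between. Using $\pi\le\min(1,\|\theta\|^2)$ for the first two groups gives
$$u_B(F)\le16^{-J}+16\,W(F)\Big(\gamma^{-2}+\sum_{-J<j\le0}\beta_j\Big). \tag{6}$$

### D.II Step 2: A volume bound

**Lemma D.2.** *Let $m\ge1$, $v_1,\dots,v_N\in[-1,1]^m$ and $\delta_l\in(0,1]$. Suppose there are vectors $w_l$ of Euclidean norm at most $1$ with $w_l\cdot(v_l-v_j)\ge\delta_l$ for all $j<l$. Then $\sum_l\delta_l^{(m+1)/2}\le C_m$.*

*Proof.* The first term is at most $1$. For $l\ge2$, we may take $w_l$ to be a unit vector. Consider the caps
$$D_l=\{\zeta:|\zeta-v_l|\le1,\ w_l\cdot(\zeta-v_l)>1-\delta_l\}\subset[-2,2]^m.$$
If $\zeta\in D_l$ and $j<l$, then $w_l\cdot(\zeta-v_j)>1$, so $\zeta\notin D_j$. Hence the caps are disjoint. Each $D_l$ contains a cylinder of height $\delta_l/2$ and radius $\sqrt{\delta_l/2}$. Comparing volumes proves the claim. ∎

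### D.III Step 3: Summing over scales

Let $d=n-1\ge2$. We show that
$$\sum_{-J<j\le0}\beta_j^{d/2}\le C(g), \tag{7}$$
uniformly in $B$ and $J$.

For each $j$ with $\beta_j>0$, choose a bettor with $\|\theta\|\le s_j$ and profit $\pi_j\ge\beta_js_j^2/2$. Let $x_j$ and $y_j$ be this bettor's position and shadow tilt. Identify $H$ isometrically with $\mathbb R^d$.

The orthogonal projection of $x_j$ onto $H$ is nonzero, because $\langle y_j,x_j\rangle>0$. Write it as $\kappa_jv_j$, where $\kappa_j>0$ and $v_j$ lies on the boundary of $[-1,1]^d$. Put $w_j=\gamma y_j/(2s_j)$. Lemma 2.2(b) gives $\kappa_j\le2s_j$ and $\|w_j\|\le1$. By (1),
$$h_j:=\langle w_j,v_j\rangle=\frac{\gamma\pi_j}{2s_j\kappa_j}\ge\frac{\gamma\beta_j}8,\qquad\langle w_l,v_j\rangle\le4^{j-l}h_j.$$

Partition the indices into $2d$ groups according to a facet of the cube that contains $v_j$. Work within one group. Call $l$ a *record* if $2^lh_l\ge2^jh_j$ for all earlier $j$. If $l$ is not a record and $j$ is the last record before it, then $h_l\le2^{j-l}h_j$. So the sum of $h_l^{d/2}$ over the group is at most twice its sum over records.

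For a record $l$ and any earlier $j$, we have $\langle w_l,v_j\rangle\le2^{j-l}h_l\le h_l/2$. Therefore
$$\langle w_l,v_l-v_j\rangle\ge h_l/2.$$
Apply Lemma D.2 to the records within the facet, with $m=d-1$ and $\delta_l=h_l/(2\sqrt d)\le1$. Here we drop the coordinate of $w_l$ normal to the facet, which does not affect the last inequality. This proves (7).

Hölder's inequality now gives
$$\sum_{-J<j\le0}\beta_j=O(J^{1-2/d})=O(J^\alpha).$$
Take $J=\lceil\log_{16}(1/\varepsilon)\rceil$ in (6), and use $W(F)\le2n\gamma^{-2}\varepsilon$ from Lemma D.1. Taking the supremum over $B$ completes the proof. ∎

## E Proof of Proposition 4.3

**Construction.** Identify $H$ isometrically with $\mathbb R^2$, and take
$$v_1=w_1=(1,0),\qquad v_2=(2,2),\quad w_2=(0,3),\qquad v_3=w_3=(-1,1).$$
Then $(\eta_1,\eta_2,\eta_3)=(1,6,2)$, and $\langle w_l,v_j\rangle\le0$ for $j<l$. So Lemma C.2 applies with $s_j=\tau^{4-j}$ for small $\tau>0$. It gives $\theta_j/s_j=v_j+w_j+O(\tau)$.

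Let $M=\tau^{-1/2}$. Let $F$ give the three tilts masses proportional to $M/s_1^2$, $1/s_2^2$ and $M/s_3^2$. If $Z$ is the sum of these numbers, then $Zu^\star(F)\ge3M+6$. Obtain $F'$ by splitting $\theta_2$ equally into $\theta_\pm=\theta_2\pm s_2(0,1)$.

**Passing to a limit.** Suppose that $u^\star(F')\ge u^\star(F)$ along a sequence $\tau\to0$. Use hats for normalisation as in Lemma C.1, with $s_\pm=s_2$. There are then books with
$$M(\hat\pi_1+\hat\pi_3)+\tfrac12(\hat\pi_++\hat\pi_-)\ge3M+6-\tau. \tag{8}$$
For any of the four bettors with nonnegative profit, (1) and Lemma 2.2(b) show that $\hat x$ and $\hat y$ are bounded, and
$$\hat x+\hat y=\theta/s+O(\tau),\qquad\hat\pi=\tfrac14\big(\|\theta/s\|^2-\|\hat x-\hat y\|^2\big)+O(\tau). \tag{9}$$
Thus $\hat\pi_1,\hat\pi_3,\hat\pi_+,\hat\pi_-$ are at most $1,2,10,5$ respectively, up to $O(\tau)$.

Since $M\to\infty$ and $M\tau\to0$, (8) forces $\hat\pi_1\to1$, $\hat\pi_3\to2$ and $\hat\pi_++\hat\pi_-\ge12-o(1)$. In particular, all four profits are eventually positive. By (9), $\hat x_1\to(1,0)$ and $\hat y_3\to(-1,1)$. Along a subsequence, for some reals $a,b,t,t'$,
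$$\hat y_\pm\to(t,3+t')\pm(a,b),\qquad\hat x_\pm\to(2-t,2-t')\pm(-a,1-b).$$

**The contradiction.** By (1), $\langle\hat y_\pm,\hat x_1\rangle\le\tau\hat\pi_1$ and $\langle\hat y_3,\hat x_\pm\rangle\le\tau\hat\pi_\pm$. In the limit,
$$-t\ge|a|,\qquad t'-t\ge|1-b+a|. \tag{10}$$
Also by (1), $\langle\hat y_+-\hat y_-,\hat x_+\rangle\ge0\ge\langle\hat y_+-\hat y_-,\hat x_-\rangle$. In the limit,
$$|a(2-t)+b(2-t')|\le E:=b(1-b)-a^2. \tag{11}$$
So $0\le b\le1$. Adding the inequalities in (10) gives $t'-2t\ge1-b\ge E$.

The limit of $\frac12(\hat\pi_++\hat\pi_-)$ equals
$$6-(t'-2t-E)-t^2-t'^2.$$
It is at least $6$, so $t=t'=0$. Now (10) gives $a=0$ and $b=1$, and (11) reads $2\le0$. This contradiction proves that $u^\star(F')<u^\star(F)$ for all small $\tau$. ∎

## F Proof of Theorem 5.1

**(a)** For $S\subseteq\{3,\dots,n\}$, let $A_S=\{1\}\cup S$ and $v_S=\mathbf 1_{A_S}-g(A_S)\mathbf 1$. Define $w_S$ by
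$$n\,(w_S)_i=\begin{cases}1-|S|&i=1,\\ n-3-|S|&i=2,\\ 1&i\in S,\\ -1&\text{otherwise.}\end{cases}$$
Both vectors lie in $H$ and have sup norm at most $1$. Moreover,
$$\langle w_S,v_T\rangle=\frac{1-|S\triangle T|}{n^2}.$$
In any order, these pairs form a $(2^{n-2},n^{-2})$-ladder.

Take $\sigma$ sufficiently small, and build $F$ as in Appendix C.II. The bets $z_j$ are event bets, so (4) gives $u^{\rm ev}(F)\ge2^{n-2}\sigma^2/n^2$.

Let $\Xi$ consist of the points $\xi_i=3(ne_i-\mathbf 1)$, for which $\|\xi_i\|^2=9(n-1)$. Then $\theta_j/s_j$ is their convex combination with weights
$$\frac1n\Big(1+\frac{(\theta_j)_i}{3s_j}\Big)\in\Big[0,\frac2n\Big].$$
By (5), $u^\star(F')\le\sigma^2(25+306(n-1))\le306\,n\sigma^2$. This proves (a).

**(b)** Fix an event book with prices $a_A$. Use $s_j$ and $\beta_j$ from Appendix D.I, with $\gamma=1/n$. Consider a bettor with $\|\theta\|\le s_j$ and positive profit.

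By Carathéodory's theorem for cones, $x=\sum_Ac_A(\mathbf 1_A-a_A\mathbf 1)$, where $c_A>0$ and the bets used are linearly independent. By Lemma 2.1, each of these bets $z$ satisfies $q\cdot z=0$. This has two consequences.

First, $a_A=q(A)$. By Lemma 2.2(b),
$$t_{A,j}:=\frac{a_A-g(A)}{2ns_j}\le\frac{\|y\|_\infty}{2ns_j}\le1.$$

Second, since $q\cdot\mathbf 1\ne0$, the indicators used are linearly independent together with $\mathbf 1$. Cramer's rule, applied to an invertible $0/1$ submatrix, gives
$$c_A\le n!\,\|x\|_\infty\le2n\cdot n!\,s_j.$$

Let $Q=4n^2\,n!$. Since $\pi=\sum_Ac_A(a_A-g(A))$ and $\beta_j\le1$,
$$\beta_j\le\sum_{A:\,0<t_{A,j}\le1}\min(1,Q\,t_{A,j}),$$
where $A$ now ranges over the whole book. For fixed $A$, the numbers $t_{A,j}$ change by a factor of $4$ from one $j$ to the next. So $A$ contributes at most $3+\log_4Q$ to $\sum_j\beta_j$. Hence $\sum_j\beta_j=O(2^nn\log n)$.

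Let $J\to\infty$ in (6), and use $W(F)\le2n^3u^{\rm ev}(F')$ from Lemma D.1. This gives
$$u^{\rm ev}(F)=O(2^nn^4\log n)\,u^{\rm ev}(F').\qquad∎$$
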